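# COVARIATE SUBSAMPLING AND QUASI DECORRELATED SCORE FOR CLUSTER DATA: THE LIMITS OF A FIXED DATA VOLUME

Claude

*Autonomous unpublished manuscript*

Cluster subsampling keeps $r$ clusters with all $p$ covariates and estimates a coefficient of interest with error of order $r^{-1/2}$. We ask how small the error can be when the same number of data entries is spent adaptively on any clusters and any covariates. We study marginal generalized linear models with a fixed cluster size, an ample supply of clusters, and well-conditioned sub-Gaussian covariates of unknown covariance. The nuisance and decorrelation vectors are $s$-sparse and have bounded norm. For the logistic model with $s\le r$, we prove that no procedure has worst-case error of smaller order than $[s/\{r\min(r,p)\}]^{1/2}$. We then construct a corrected quasi decorrelated score estimator that attains this order in linear, logistic and Poisson models when $s^8\log^6(rp)\le\min(r,p)$. In that range, the logistic minimax rate is thus determined up to a constant. A second correction comes within a factor $\log^{3/2}(rp)$ when $s^4\log^2(rp)\le\min(r,p)$. Neither correction needs a minimum signal strength.

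*Keywords and phrases:* Adaptive cluster sampling, entry budget, high-dimensional nuisance parameter, minimax lower bound, quasi decorrelated score.

## 1. Introduction.

1.1. *Data volume in cluster subsampling.* The Beijing air quality data analyzed by Gao, Wang and Shao (henceforth GWS) have 216 covariates, of which only the six region and season indicators are of interest. A cluster of six observations holds 1,302 numbers, and 1,260 of them serve only to adjust for nuisance effects.

To reduce the data volume, GWS select $r$ complete clusters and solve a weighted quasi decorrelated score equation. Their estimator is asymptotically normal with error of order $r^{-1/2}$, and their optimal sampling probabilities improve the constant. Under their sparsity assumption, however, most of the retained numbers belong to covariates that need no adjustment. This raises the question of how much accuracy the same number of entries could provide.

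1.2. *Challenges and earlier work.* Optimal subsampling (Wang, Zhu and Ma, 2018) has been combined with decorrelated scores (Ning and Liu, 2017; Fang, Ning and Li, 2020) and related orthogonal scores by Gao, Wang and Lian (2024), GWS, Shao et al. (2025), and Shan, Wang and Wang (2026). These methods retain every covariate of a selected unit and have the root-$r$ rate. Su and Wang (2024) obtain a faster rate through a one-step update that uses the full data.

Learning from partially observed covariates has been studied for prediction (Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011; Murata and Suzuki, 2018) and support recovery (Saad, Blanchard and Arlot, 2020). In the last two papers, the cost of identifying the support depends on the smallest nonzero coefficient. Gupta, Lipton and Childers (2021) choose adaptively among a fixed collection of data sources to estimate a causal effect. We know of no earlier minimax rate for one coefficient of a sparse regression under a budget on entries.

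The difficulty comes from weak confounders. A natural plan is to select covariates with a pilot sample and then read only those covariates in many more clusters. Coefficients of size about $r^{-1/2}$ escape the pilot, and $s$ of them can leave a bias of order $s/r$. A term of this kind is unavoidable with $r$ complete observations and unknown covariance (Cai and Guo, 2017). It is negligible in the theory of GWS, but it can dominate once the sampling variance has been reduced.

1.3. *Approaches and results.* Write $L=\log(rp)$. Our results hold under Assumptions (B.1)–(B.3) below.

First, in Section 2 we consider all adaptive procedures that read at most as many entries as $r$ complete clusters contain. For the logistic model with $s\le r$, their worst-case error is at least a constant times

$$\frac{\sqrt s}{r}+\sqrt{\frac{s}{rp}}.\tag{1}$$

This holds even if all responses can be inspected free of charge. For the normal linear model it holds with $r$ replaced by $rL$.

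Second, in Section 3 we attain (1) when $s^8L^6\le\min(r,p)$, and we attain it up to $L^{3/2}$ when $s^4L^2\le\min(r,p)$. In the first range, the squared error of complete-cluster subsampling can therefore be reduced by a factor of order $\min(r,p)/s$, and for the logistic model by no more.

The first term of (1) is smaller than the bias $s/r$ by a factor $\sqrt s$. Weak confounders cannot all be found, but a probability sample of them can, and this suffices to estimate their total effect. Correlated confounders can mask one another, so we sample them in groups by applying the adaptive cluster sampling of Thompson (1990) to the *columns* of the data. The initial sample of columns uses ideas from distilled sensing (Haupt, Castro and Nowak, 2011) and precision sampling (Andoni, Krauthgamer and Onak, 2011).

Section 4 describes what remains open. All proofs are in the Supplementary Material that follows it.

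## 2. Subsampling under an entry budget.

2.1. *Review of the quasi decorrelated score.* A cluster consists of a response $Y\in\mathbb R^m$ and a covariate matrix $X=(Z,U)\in\mathbb R^{m\times p}$, with $m$ fixed. The rows of $X$ are $x_i^{\rm T}$ and its columns are $X_j$. The covariate of interest is $Z=X_1$. We assume

$$E(Y\mid X)=\mu(\beta),\qquad \mu(b)=\{\psi'(x_i^{\rm T}b)\}_{i\le m},\qquad \beta=(\theta,\gamma^{\rm T})^{\rm T},$$

with $\psi$ known. Clusters are independent and identically distributed, and their supply is not a constraint. For distributed data, this describes choosing a site with probability proportional to its size and taking a new cluster from it.

Let $R$ be a fixed positive definite working correlation matrix, which need not be correct. With $A(b)={\rm diag}\{\psi''(x_i^{\rm T}b)\}$, define

$$H(b)=E\{X^{\rm T}A(b)X\},\qquad J(b)=E\{X^{\rm T}A^{1/2}(b)R^{-1}A^{1/2}(b)X\}.$$

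Partition $J(\beta)$ according to $(Z,U)$, and put $W=J_{UU}^{-1}J_{UZ}$ and $J_W=J_{ZZ}-J_{ZU}W$. The quasi decorrelated score of one cluster is

$$g(b,w)=(Z-Uw)^{\rm T}A^{1/2}(b)R^{-1}A^{-1/2}(b)\{Y-\mu(b)\}.$$

Let $\mathcal P$ be the class of distributions that satisfy the following conditions for a fixed $\kappa$ and a given $s$ with $1\le s<p$.

(B.1) $\psi$ has four continuous derivatives, $\psi''>0$, and $|\psi'''|+|\psi''''|\le\kappa\psi''$.

(B.2) $E\exp\{(x_i^{\rm T}v)^2/\kappa\}\le2$ for every $i$ and unit vector $v$, $\lambda_{\min}\{E(X^{\rm T}X)\}\ge1/\kappa$, and $E\|Y\|^6\le\kappa$.

(B.3) $\|\beta\|\le\kappa$, and each of $\gamma$ and $W$ has at most $s$ nonzero components.

Assumption (B.1) covers linear, logistic and Poisson models. Assumptions (B.2) and (B.3) replace the boundedness, restricted eigenvalue and sparsity conditions of GWS. Neither set of conditions contains the other. They imply that, for $\|b\|\le\kappa$, the eigenvalues of $H(b)$ and $J(b)$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda>1$; see Section S.2.

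Constants denoted by $C$ depend only on $(\kappa,m,\psi,R)$. We take $\theta$ to be scalar. A target of fixed dimension $q$ can be estimated one coordinate at a time, which increases $s$ by at most $q-1$.

2.2. *Lower bound.* A *procedure with budget $r$* reads at most $B=rm(p+1)$ scalar entries and returns an estimate $\hat\theta$. It may choose each entry using everything read so far and independent randomization. It may also return to a cluster opened earlier.

**THEOREM 2.1.** *There are positive constants $\kappa_0$ and $c$, depending only on $m$, such that the following hold for $\kappa\ge\kappa_0$, every $R$, $r\ge2$ and $1\le s<p$.*

*(i) In the logistic model, every procedure with budget $r$ satisfies*

$$\sup_{P\in\mathcal P}P\left[|\hat\theta-\theta|\ge c\left\{\frac{\sqrt{\min(s,r)}}{r}+\sqrt{\frac{s}{rp}}\right\}\right]>0.001.\tag{2}$$

*This remains true if all covariates take values in $\{-1,1\}$ and the entries of $Y$ and $Z$ are free.*

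*(ii) In the linear model with jointly normal data and all entries charged, every procedure with budget $r$ satisfies (2) with $r$ replaced by $rL$ inside the braces.*

**REMARK 2.1.** A procedure that reads each nuisance covariate at most $mr$ times has worst-case error at least of order $r^{-1/2}$ in the logistic model; see Section S.1. Any improvement in rate thus requires unequal effort across covariates.

**REMARK 2.2.** The budget counts every nuisance entry that is inspected. It does not allow a free pass through the full data, such as the one used to compute optimal sampling probabilities. Such a pass could also evaluate the full-data score.

## 3. Corrected quasi decorrelated score.

3.1. *The remainder of the score.* Limits are taken as $r\to\infty$, with $p$ and $s$ allowed to depend on $r$. Probability statements are uniform over $\mathcal P$. Put $\delta=(sL/r)^{1/2}$.

Let $b$ and $w$ be pilot estimates of $\beta$ and $W$. Write $\Delta=\beta-b$, $H=H(b)$ and $A=A(b)$. For a new cluster, define $m$-vectors $e$, $h$ and $G$ by

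$$e=Y-\mu(b),\qquad h=A^{-1/2}R^{-1}A^{1/2}(Z-Uw),\qquad G_i=h_i\left(\psi_i''+\frac{\psi_i'''e_i}{2\psi_i''}\right),$$

where the derivatives are evaluated at $x_i^{\rm T}b$. Thus $g(b,w)=h^{\rm T}e$. Holding $b$ and $w$ fixed, set

$$J_*=E(Z^{\rm T}G),\qquad a_1=0,\qquad a_j=E(X_j^{\rm T}G)\ \ (j\ge2),\qquad d=E(X^{\rm T}e).$$

**LEMMA 3.1.** *Suppose that (B.1)–(B.3) hold and $\delta\to0$. From $O(r)$ complete clusters one can compute $b$ and $w$, each with at most $2s$ nonzero components and with $\|b\|\le\kappa$, such that with probability tending to one,*

$$\|\Delta\|+\|w-W\|+\|a\|+|J_*-J_W|\le C\delta,\qquad\|d-H\Delta\|\le C\delta^2,\tag{3}$$

$$|Eg(b,w)-J_*\Delta_1-Q|\le C\delta^3,\qquad\text{where } Q=a^{\rm T}\Delta.\tag{4}$$

The quantity $Q$ contains the whole second-order remainder, including the part caused by the curvature of the link. Given an estimate $\hat Q$, take $N$ new clusters and read only $Y$, $Z$ and the columns in the supports of $b$ and $w$. Let $\bar g$ and $\hat J$ be the averages of $g(b,w)$ and $Z^{\rm T}G$ over these clusters. Our estimator is

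$$\hat\theta=b_1+(\bar g-\hat Q)/\hat J.\tag{5}$$

3.2. *Network sampling of covariates.* A *robust mean* is the median of the averages over $\lceil24L\rceil$ equal blocks of a sample. For sufficiently large constants $C_0$ and $C_1$, put

$$\tau=\frac1{s^{3/2}L},\qquad\lambda=\frac{C_1}{\sqrt{rsL}},\qquad D=\left\lceil\frac{\log p}{\log(5/2)}\right\rceil.$$

All batches of clusters below are disjoint, and $\mathbf 1_j$ is the $j$th coordinate vector.

*Step 1 (neighbors).* From $r$ complete clusters, form a symmetric estimate $\hat H$ of $H$ by entrywise robust means. Call columns $j\ne l$ *neighbors* if $|\hat H_{jl}|>2\tau$. For each $j$, construct a vector $\omega_j$ starting from zero. While some coordinate of $\mathbf 1_j-\hat H\omega_j$ exceeds $2\tau$ in absolute value, add $\tau/\Lambda$ times its sign to that coordinate of $\omega_j$. Make at most $\Lambda^2/\tau^2$ updates.

*Step 2 (networks).* Reserve $\lceil rsL^2\rceil$ clusters. On these clusters, let $\hat\Delta_j$ and $\hat a_j$ be the robust means of $(X\omega_j)^{\rm T}e$ and $X_j^{\rm T}G$, except that $\hat a_1=0$. Put $S=\{j:|\hat\Delta_j|>\lambda\}$. The connected components of $S$ under the neighbor relation are called *networks*. These quantities are defined for every $j$, but they are evaluated only when Step 4 needs them.

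*Step 3 (seeds).* Start with all columns. In round $\ell=0,\ldots,D-1$, read the surviving columns in $\lceil C_02^\ell r\rceil$ new clusters, and put $\lambda_\ell=(2^\ell r)^{-1/2}$. Column $j$ is *flagged* if the average of $X_j^{\rm T}e$, or for $j\ge2$ the average of $X_j^{\rm T}G$, exceeds $\lambda_\ell/2$ in absolute value. Flagged columns survive. Each other column survives with probability $1/3$, independently. Columns that survive all rounds are *seeds*.

*Step 4 (weighting).* Determine which seeds belong to $S$, and find their networks by examining neighbors recursively. Read the members of these networks in all $D$ batches of Step 3. Let $f_j$ be the number of batches in which column $j$ does not meet the flagging rule. Set

$$\pi_j=3^{-f_j},\qquad\pi_{\mathcal C}=1-\prod_{j\in\mathcal C}(1-\pi_j),\qquad
\hat Q=\sum_{\text{networks }\mathcal C\text{ containing a seed}}\frac{\hat a_{\mathcal C}^{\rm T}\hat\Delta_{\mathcal C}}{\pi_{\mathcal C}}.\tag{6}$$

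Each $\hat\Delta_j$ is a debiasing correction in the sense of Zhang and Zhang (2014) and Javanmard and Montanari (2014), built from few columns. Formula (6) is Thompson's version of the Horvitz–Thompson estimator.

3.3. *Asymptotic properties.*

**THEOREM 3.1.** *Suppose that (B.1)–(B.3) hold, $sL/r\to0$ and $r\le N\le rp/s$. In each case below, estimator (5) reads $O_P(rp)$ entries and satisfies*

$$\hat\theta-\theta=\frac1{NJ_W}\sum_{k=1}^Ng_k(\beta,W)+o_P(N^{-1/2})+O_P(\varepsilon),\tag{7}$$

*where $g_k$ is the score of the $k$th of the final $N$ clusters.*

*(i) With $\hat Q=0$, we have $\varepsilon=sL/r$.*

*(ii) If $s^6L^5/r\to0$ and $s^8L^6\le p$, then correction (6) gives $\varepsilon=\sqrt s/r$.*

*(iii) If $1\le t\le s$ and $st^3L^2\le\min(r,p)$, then the correction in Section S.4 gives $\varepsilon=sL^{3/2}/(r\sqrt t)$.*

**THEOREM 3.2.** *Suppose that (B.1)–(B.3) hold.*

*(i) Let $s^8L^6\le\min(r,p)$ or $spL^2\le r$. For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all large $r$, some procedure with budget $r$ satisfies*

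$$\sup_{P\in\mathcal P}P\left\{|\hat\theta-\theta|>C_\alpha\sqrt{\frac{s}{r\min(r,p)}}\right\}\le\alpha.$$

*If instead $s^4L^2\le\min(r,p)$, the same holds with $C_\alpha L^{3/2}$ in place of $C_\alpha$.*

*(ii) In any case of Theorem 3.1, suppose that $N\varepsilon^2\to0$ and that $Eg^2(\beta,W)$ is bounded away from zero. Let $\hat V$ be the average of $g_k^2(b,w)$. Then*

$$\sqrt N\,\hat J\,\hat V^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,1).$$

**REMARK 3.1.** Theorems 2.1(i) and 3.2(i) give the minimax order of the error, at confidence level $0.999$, for the logistic model in the first two ranges. Theorem 3.2(ii) gives the same limit as uniform subsampling of $N$ complete clusters. With correction (6), any $N\le rp/s$ with $r\le N=o(r^2/s)$ is allowed.

**REMARK 3.2.** GWS require $s\log p\log r=o(\sqrt r)$. Under that condition and $s=o(p)$, Theorem 3.1(i) already gives error $o_P(r^{-1/2})$. The condition can also be relaxed. If $p\ge r$ grows polynomially in $r$ and $s\le r^c$ for a fixed $c<4/7$, then Theorem 3.1(iii), with the largest allowed $t$, gives $\varepsilon=o(r^{-1/2})$.

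## 4. Discussion.

For a fixed number of entries, the root-$r$ rate results from retaining complete clusters. When covariates are sampled too, the logistic minimax rate becomes (1) in the ranges of Remark 3.1. Its first term reflects uncertainty about the number of weak confounders. Its second term reflects the cost of reading $s$ relevant covariates in each cluster.

For larger $s$, our upper and lower bounds do not match in general. There is also a logarithmic gap for the normal linear model, and we prove no lower bound for the Poisson model. The procedures use $s$ and the constants of the class, and they treat $R$ as fixed. The results concern rates. The conditions for correction (6) are far from satisfied at the dimensions of the Beijing data, and we make no claim about finite-sample performance.

## SUPPLEMENTARY MATERIAL

### S.1. Proof of Theorem 2.1.

*A logistic family.* Let the rows of every cluster be independent. In a row, let $z$ and $2y-1$ be independent uniform signs, and put $\xi=(z+2y-1)/2\in\{-1,0,1\}$. For an $s$-sparse $\gamma$ with $\|\gamma\|\le1$, generate the nuisance covariates independently given $(y,z)$, with

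$$P(u_j=u\mid y,z)=\frac{\exp(u\gamma_j\xi)}{2\cosh(\gamma_j\xi)},\qquad u=\pm1.$$

Bayes' formula gives

$${\rm logit}\,P(y=1\mid z,u)=\theta z+\gamma^{\rm T}u,\qquad\theta=-\sum_j\log\cosh\gamma_j.$$

We check that this distribution belongs to $\mathcal P$. Given $(y,z)$, the $u_j$ are independent signs with means $\xi\tanh\gamma_j$ and variances at least $0.4$. Hoeffding's lemma gives the sub-Gaussian condition. The eigenvalue condition follows because $E(v_1z+c\xi)^2\ge v_1^2/2$ for every $c$. Also, $|\theta|\le1/2$. A column with $\gamma_j=0$ has mean zero and is independent of all other columns, so the off-diagonal entries in its row of $J(\beta)$ vanish. Hence $W$ is supported within the support of $\gamma$, for every $R$.

The law of $(Y,Z)$ does not depend on $\gamma$, so we reveal these variables for free. We may assume that no entry is read twice. The likelihood of everything observed is then a product of factors, each involving only one $\gamma_j$. One entry of column $j$ contributes at most $(\gamma_j-\gamma_j')^2/2$ to the Kullback–Leibler divergence. If $N_j$ is the number of entries read in that column, the chain rule gives

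$${\rm KL}(P_\gamma,P_{\gamma'})\le\frac12\sum_j(\gamma_j-\gamma_j')^2E_\gamma N_j.\tag{8}$$

*The second term of (2).* Let $\epsilon=(s/B)^{1/2}\le1$. Give $\gamma$ exactly $s$ nonzero entries, all equal to $1/(2\sqrt s)$, and let $\gamma'=(1+\epsilon)\gamma$. By (8), the divergence is at most $1/8$, so the total variation distance is at most $1/4$. Since $\tanh x\ge x/2$ on $[0,1]$, the two values of $\theta$ differ by at least $\epsilon/8$. Under one of the two distributions, the error is therefore at least $\epsilon/16$ with probability at least $3/8$. The same argument with one nonzero entry and $\epsilon=(mr)^{-1/2}$ proves Remark 2.1.

*The first term of (2).* Put $k=\min(s,r)$ and $\rho=(48mr)^{-1/2}$. Form $k$ disjoint blocks of $M=\lfloor(p-1)/k\rfloor$ nuisance columns. Let $I_1,\ldots,I_k$ be independent Bernoulli$(1/2)$ variables. If $I_l=1$, give one uniformly chosen column of block $l$ the coefficient $\rho$. All other coefficients are zero. Then $\theta=-T\log\cosh\rho$, where $T=\sum_lI_l$.

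Let $P_{l0}$ and $P_{l1}$ be the laws of the observations given $I_l=0$ and $I_l=1$. Let $N_{(l)}$ count the entries read in block $l$. We average (8) over the location of the nonzero coefficient, as in Castro (2014), and over the other blocks. Convexity gives

$${\rm KL}(P_{l0},P_{l1})\le\frac{\rho^2}{2M}E(N_{(l)}\mid I_l=0)\le\frac{\rho^2}{M}EN_{(l)}.$$

Since $B/M\le6mrk$, these divergences sum to at most $k/8$. By the Pinsker and Cauchy–Schwarz inequalities, $\sum_l{\rm TV}(P_{l0},P_{l1})\le k/4$.

The prior and likelihood both factorize over blocks, so the $I_l$ are independent under the posterior. The posterior variance $\sigma^2$ of $T$ thus satisfies $\sigma^2\le k/4$ and

$$E\sigma^2=\sum_l\int\frac{dP_{l0}\,dP_{l1}}{2(dP_{l0}+dP_{l1})}\ge\frac14\sum_l\{1-{\rm TV}(P_{l0},P_{l1})\}\ge\frac{3k}{16}.$$

It follows that $P(\sigma^2\ge k/8)\ge1/2$.

On this event, fix any estimate $\hat T$, and let $u$ be its distance from the posterior mean. The posterior second moment of $T-\hat T$ is $\sigma^2+u^2$. Its fourth moment is at most $8(3\sigma^4+\sigma^2+u^4)\le88(\sigma^2+u^2)^2$. By the Paley–Zygmund inequality, $|T-\hat T|\ge\sqrt k/4$ with posterior probability at least $1/352$.

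Since $\log\cosh\rho\ge\rho^2/4$, the error of $\hat\theta$ is at least $\rho^2\sqrt k/16$ with prior-averaged probability at least $1/704$. Taking the larger of the two bounds proves (i).

*The linear model.* Let $y$ and $z$ be independent standard normal variables, and put $\xi=y+z$. Given them, let $u\sim N(v\xi,I)$, where $v$ is $s$-sparse and $\|v\|\le1$. Then

$$E(y\mid z,u)=\frac{v^{\rm T}u-\|v\|^2z}{1+\|v\|^2}.$$

Membership in $\mathcal P$ follows as before. Inequality (8) holds with $v$ in place of $\gamma$ if each entry is counted with weight $\xi^2$.

Reveal $(Y,Z)$ whenever a cluster is opened. At most $B$ clusters are opened, so the expected total weight is at most $B$ times the expected maximum of $mB$ copies of $\xi^2$. This is at most $C_mBL$, with $C_m$ depending only on $m$. Finally, $\theta$ is a monotone function of $\|v\|^2\in[0,1]$ with slope at least $1/4$ in absolute value. Both arguments above therefore apply with $r$ replaced by $\lceil C_mrL\rceil$. ∎

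### S.2. Preliminary bounds and proof of Lemma 3.1.

*Moments.* By (B.1), the first four derivatives of $\psi$, as well as $1/\psi''$, are bounded at $x$ by $Ce^{\kappa|x|}$. By (B.2) and Hölder's inequality, any fixed product of factors $x_i^{\rm T}v$ and $\exp(C|x_i^{\rm T}b|)$, with $v$ and $b$ bounded in norm, has bounded moments of every order. Multiplying by one component of $Y$ leaves a bounded fourth moment. Every statistic that we average thus has a bounded fourth moment.

The same bounds and the mean value theorem give, for bounded $b$ and $w$,

$$\|J(b)-J(\beta)\|_{\rm op}+[E\{g(b,w)-g(\beta,W)\}^2]^{1/2}\le C(\|b-\beta\|+\|w-W\|).\tag{9}$$

They also bound the eigenvalues of $H(b)$ from above. For the lower bound, every unit vector $v$ satisfies

$$\kappa^{-2}\le(E\|Xv\|^2)^2\le v^{\rm T}H(b)v\cdot E\{v^{\rm T}X^{\rm T}A^{-1}(b)Xv\}\le Cv^{\rm T}H(b)v.$$

The matrix $J(b)$ is comparable to $H(b)$ because $R$ is fixed. This gives $\Lambda$, and hence $\|W\|\le\Lambda^2$ and $J_W\ge1/\Lambda$.

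*Robust means.* For $n\ge\lceil24L\rceil$ independent copies of a variable with bounded variance,

$$P\{|\text{robust mean}-\text{expectation}|>C(L/n)^{1/2}\}\le(rp)^{-3}.\tag{10}$$

This follows from Chebyshev's inequality within blocks and Hoeffding's inequality across blocks (Lugosi and Mendelson, 2019). We use $O(p^2+pL)$ robust means, so all their error bounds hold simultaneously with probability tending to one.

*Pilot estimates.* We use a standard proximal gradient iteration with a decreasing penalty; compare Xiao and Zhang (2013). Let $\mathcal S_u$ denote coordinatewise soft thresholding at $u$. Let $\Pi$ be the projection onto a Euclidean ball centered at zero.

Suppose that $F$ has Hessian eigenvalues in $[1/\Lambda,\Lambda]$ on this ball, and that each coordinate of its gradient is the mean of a statistic with bounded variance. Suppose also that the ball contains a $2s$-sparse point $x^*$ with $\|\nabla F(x^*)\|\le C\delta$.

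Put $\varrho=1-\Lambda^{-2}/2$, $\tau_k=\varrho^k/\sqrt s$ and $x^{(0)}=0$. While $\varrho^k>\delta$, use $\lceil CL/\tau_k^2\rceil$ new complete clusters and (10) to estimate $\nabla F(x^{(k)})$ within $\tau_k$ in every coordinate. Call the estimate $\hat\nabla_k$, and set

$$x^{(k+1)}=\Pi\,\mathcal S_{\tau_k/\Lambda}(x^{(k)}-\hat\nabla_k/\Lambda).$$

The batch sizes sum to $O(r)$.

The argument of $\mathcal S$ equals $x^*+u+v$, where $\|u\|_\infty\le\tau_k/\Lambda$ and $\|v\|\le(1-\Lambda^{-2})\|x^{(k)}-x^*\|+C\delta$. Thresholding $x^*+u$ gives a vector supported within the support of $x^*$, at distance at most $C\sqrt s\,\tau_k$ from $x^*$. Both $\mathcal S$ and $\Pi$ are nonexpansive. Therefore

$$\|x^{(k+1)}-x^*\|\le(1-\Lambda^{-2})\|x^{(k)}-x^*\|+C\varrho^k.$$

Induction gives $\|x^{(k)}-x^*\|\le C\varrho^k$, so the final error is at most $C\delta$. Keeping only the $2s$ largest coordinates at most doubles it.

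To obtain $b$, apply this with radius $\kappa$, $x^*=\beta$ and $F(x)=E\sum_i\{\psi(x_i^{\rm T}x)-Y_ix_i^{\rm T}x\}$. To obtain $w$, apply it with radius $\Lambda^2$, $x^*=W$ and $F(x)=\frac12(1,-x^{\rm T})J(b)(1,-x^{\rm T})^{\rm T}$. In the second application, the bound on $\nabla F(W)$ follows from (9).

*Expansion.* Put $\eta_i=x_i^{\rm T}\Delta$. Taylor's formula gives

$$E(e_i\mid X)=\psi_i''\eta_i+\tfrac12\psi_i'''\eta_i^2+O(|\eta_i|^3),$$

where the implicit random factor has bounded moments. Taking inner products with unit vectors yields $\|d-H\Delta\|\le C\delta^2$ and

$$\|E(X^{\rm T}G)-J(b)(1,-w^{\rm T})^{\rm T}\|\le C\delta.$$

Since $J(\beta)(1,-W^{\rm T})^{\rm T}=J_W\mathbf 1_1$, inequality (9) completes (3). Moreover, both $Eg(b,w)$ and $\Delta^{\rm T}E(X^{\rm T}G)=J_*\Delta_1+Q$ equal

$$E\sum_ih_i(\psi_i''\eta_i+\tfrac12\psi_i'''\eta_i^2)+O(\delta^3).$$

This proves (4). ∎

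From now on we condition on pilots satisfying (3) and (4). Then $\Delta$ has at most $4s$ nonzero components and $\|\Delta\|_1\le C\sqrt s\,\delta$. Evaluating $e$ and $G$ costs $O(s)$ entries per cluster.

### S.3. The network correction.

**LEMMA S.1.** *Under the conditions of Theorem 3.1(ii), correction (6) reads $O_P(rp)$ entries and satisfies $\hat Q-Q=O_P(\sqrt s/r)$.*

**PROOF.** *Part 1: Steps 1 and 2.* Since $s^6L^5=o(r)$, inequality (10) gives $\max_{j,l}|\hat H_{jl}-H_{jl}|\le\tau^2/\Lambda$ with probability tending to one. Work on this event. Neighbors then have $|H_{jl}|>\tau$, so each column has at most $\Lambda^2/\tau^2$ neighbors. Distinct columns that are not neighbors have $|H_{jl}|\le3\tau$.

Consider $\phi(\omega)=\omega^{\rm T}H\omega/2-\mathbf 1_j^{\rm T}\omega$, which is at least $-\Lambda/2$. Throughout Step 1 we have $\|\omega_j\|_1\le\Lambda/\tau$, and hence $\|(\hat H-H)\omega_j\|_\infty\le\tau$. Any update called for by the rule therefore lowers $\phi$ by more than $\tau^2/(2\Lambda)$. Since $\phi(0)=0$, the limit on the number of updates is never binding. At termination,

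$$\|H\omega_j-\mathbf 1_j\|_\infty\le3\tau,\qquad\|\omega_j\|\le2\Lambda,$$

where the second bound follows from $\phi(\omega_j)\le0$.

The mean of $(X\omega_j)^{\rm T}e$ is $\omega_j^{\rm T}d$. By (3), it differs from $\Delta_j$ by at most $3\tau\|\Delta\|_1+C\delta^2\le C(rsL)^{-1/2}$. For large $C_1$, inequality (10) now gives

$$\max_j|\hat\Delta_j-\Delta_j|\le\lambda,\qquad\max_j|\hat a_j-a_j|\le\lambda\tag{11}$$

with probability tending to one. Consequently, $S\subset{\rm supp}(\Delta)$ and $\|\Delta_{S^c}\|\le4\lambda\sqrt s$. We condition on data in Steps 1 and 2 for which these statements hold.

*Part 2: Inclusion probabilities.* Put $\nu_j=\max(|a_j|,|d_j|)$, so that $\sum_j\nu_j^2\le C\delta^2$. An average of $n$ of our statistics has fourth central moment at most $C/n^2$. For large $C_0$, Markov's inequality gives, in round $\ell$,

$$P(j\text{ not flagged})\le\min\{1,(\lambda_\ell/\nu_j)^4\},\qquad P(j\text{ flagged})\le\tfrac1{10}\ \text{ if }\nu_j\le\lambda_\ell/4.$$

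For $\nu_j>0$, write $x=(r^2\nu_j^4)^{-1}$. Independence of the rounds gives

$$E(1/\pi_j)\le\prod_{\ell\ge0}\{1+2\min(1,4^{-\ell}x)\}.$$

If $x\le1$, the product is at most $e^{8x/3}\le1+14x$. If $x>1$, let $k$ be the number of $\ell\ge0$ with $4^\ell<x$. The product is then at most $3^ke^{8/3}\le44x$. In all cases,

$$\nu_j^4\,E(1/\pi_j-1)\le44/r^2.\tag{12}$$

*Part 3: Cost.* Let $k_j$ be the first $\ell\ge0$ with $\lambda_\ell<4\nu_j$, or infinity if there is none. Then $2^{-k_j}\le16r\nu_j^2$. In each earlier round, column $j$ survives with probability at most $2/5$. The expected number of columns left after $\ell$ rounds is thus at most

$$\sum_j(2/5)^{\min(\ell,k_j)}\le p(2/5)^\ell+CsL.$$

In particular, there are $O_P(sL)$ seeds.

Step 3 has expected cost $O(rp+2^DrsL)$. This is $O(rp)$ because $2^D\le2p^{4/5}$ and $sL\le p^{1/6}$. The same bound covers reading the at most $4s$ members of $S$ in all $D$ batches.

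Step 4 evaluates $\hat\Delta_j$ only for seeds and for neighbors of members of $S$. There are $O_P(s/\tau^2)$ such indices, and each requires $O(\tau^{-2})$ columns in $O(rsL^2)$ clusters. The cost is $O_P(rs^8L^6)=O_P(rp)$. Step 1 costs $O(rp)$.

*Part 4: Approximation by network totals.* For each network $\mathcal C$, define

$$z_{\mathcal C}=a_{\mathcal C}^{\rm T}H_{\mathcal C\mathcal C}^{-1}d_{\mathcal C},\qquad u_{\mathcal C}=d_{\mathcal C}-H_{\mathcal C\mathcal C}\Delta_{\mathcal C}.$$

Stack the $u_{\mathcal C}$ into a vector $u$ indexed by $S$. It consists of $(d-H\Delta)_S$, the contribution of $\Delta_{S^c}$, and the contributions between different networks. Hence

$$\|u\|\le C\delta^2+\Lambda\|\Delta_{S^c}\|+3\tau|S|^{1/2}\|\Delta\|_1\le C\lambda\sqrt s.$$

We have $|z_{\mathcal C}-a_{\mathcal C}^{\rm T}\Delta_{\mathcal C}|\le\Lambda\|a_{\mathcal C}\|\|u_{\mathcal C}\|$. The Cauchy–Schwarz inequality, (3) and (11) therefore give

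$$\Big|\sum_{\mathcal C}z_{\mathcal C}-Q\Big|+\sum_{\mathcal C}|\hat a_{\mathcal C}^{\rm T}\hat\Delta_{\mathcal C}-z_{\mathcal C}|\le C\delta\lambda\sqrt s\le C\sqrt s/r.\tag{13}$$

*Part 5: Sampling variance.* Given all entries in the batches of Step 3, whether read or not, columns become seeds independently with probabilities $\pi_j$. The indicators $I_{\mathcal C}$ that the networks contain a seed are then independent, with means $\pi_{\mathcal C}$. By (13) and Markov's inequality, it suffices to bound the variance of $\sum_{\mathcal C}I_{\mathcal C}z_{\mathcal C}/\pi_{\mathcal C}$.

A network with some $\pi_j=1$ contributes no variance. For any other network, put $o_j=\pi_j/(1-\pi_j)$. Then

$$\frac1{\pi_{\mathcal C}}-1=\frac1{\prod_{j\in\mathcal C}(1+o_j)-1}\le\frac1{\sum_{j\in\mathcal C}o_j}.$$

Also, $|z_{\mathcal C}|\le\Lambda\sum_{j\in\mathcal C}\nu_j^2$. By the Cauchy–Schwarz inequality,

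$$z_{\mathcal C}^2\left(\frac1{\pi_{\mathcal C}}-1\right)\le\Lambda^2\sum_{j\in\mathcal C}\frac{\nu_j^4}{o_j}=\Lambda^2\sum_{j\in\mathcal C}\nu_j^4\left(\frac1{\pi_j}-1\right).$$

Sum over networks, take expectations, and use (12) and $|S|\le4s$. The variance is at most $176\Lambda^2s/r^2$. ∎

### S.4. A correction for larger sparsity.

**LEMMA S.2.** *Under the conditions of Theorem 3.1(iii), there is an estimate $\hat Q$ that reads $O_P(rp)$ entries and satisfies $\hat Q-Q=O_P(\varepsilon)$, where $\varepsilon=sL^{3/2}/(r\sqrt t)$.*

**PROOF.** We replace $a$ by a sparse random vector $v$ and then estimate $v^{\rm T}\Delta$. The symbols $D$, $\lambda_\ell$ and $\tau$ are redefined in this proof. We work on the event that all bounds (10) hold.

*Part 1: Sampling the coordinates of $a$.* Put $D=\lceil\log_2t\rceil$. For $\ell=0,\ldots,D$, reserve $\lceil25\cdot2^\ell r/L\rceil$ clusters. Let $\hat a_j^{(\ell)}$ be the robust mean of $X_j^{\rm T}G$ on this batch, with $\hat a_1^{(\ell)}=0$. Its error is at most $\lambda_\ell=CL(2^\ell r)^{-1/2}$. Let $\ell_j$ be the first level with $|\hat a_j^{(\ell)}|>2\lambda_\ell$.

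Draw independent uniform variables $\zeta_j$ on $(0,1)$, and set

$$v_j=2^{\ell_j}\,\hat a_j^{(D)}\,1\{\zeta_j\le2^{-\ell_j}\},$$

with $v_j=0$ if no such level exists. To compute $v$, read column $j$ in batch $\ell$ if $\zeta_j\le2^{-\ell}$. Then read the selected columns in batch $D$.

If $\ell_j$ exists, then $|a_j|>\lambda_{\ell_j}$ and $|\hat a_j^{(D)}|\le2|a_j|$. If also $\ell_j\ge1$, then $|a_j|\le3\lambda_{\ell_j-1}$. If it does not exist, then $|a_j|\le3\lambda_D$. Given the data, the $v_j$ are therefore independent and satisfy

$$|Ev_j-a_j|\le3\lambda_D,\qquad{\rm var}(v_j)\le72\lambda_0^2,\qquad E\|v\|^2\le8t\|a\|^2.$$

Since $t\le s$, it follows that

$$v^{\rm T}\Delta-Q=O_P(\lambda_D\sqrt s\,\delta+\lambda_0\delta)=O_P(\varepsilon),\qquad\|v\|=O_P(\sqrt t\,\delta).\tag{14}$$

The expected number of selected columns is at most $\|a\|^2/\lambda_0^2\le Cs$. The expected cost is $O\{rp(D+1)/L+rts\}=O(rp)$.

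*Part 2: A sparse debiasing direction.* If $v=0$, set $\hat Q=0$. Otherwise put $\bar v=v/\|v\|$, $\tau=1/(t\sqrt s)$ and $F(x)=x^{\rm T}Hx/2-\bar v^{\rm T}x$. The minimizer $x^*$ of $F(x)+\tau\|x\|_1$ satisfies $\|Hx^*-\bar v\|_\infty\le\tau$ and $\|x^*\|\le\Lambda$. It is the fixed point of

$$x\mapsto\Pi\,\mathcal S_{\tau/\Lambda}\{x-\nabla F(x)/\Lambda\},$$

where $\Pi$ projects onto the ball of radius $\Lambda$. This map contracts distances by a factor $1-\Lambda^{-2}$.

Starting from zero, approximate each iteration as follows. Use $O(L/\tau^2)$ new complete clusters to estimate $\nabla F(x)$ within $\tau/4$ in each coordinate. Let $T$ consist of the support of $x$ and the coordinates whose estimate exceeds $\tau/2$ in absolute value. The exact update vanishes outside $T$. Re-estimate the gradient on $T$ with Euclidean error at most $1/t$, using $O(|T|t^2L)$ new clusters, and make the update on $T$.

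The gradient is bounded in norm, so each iteration adds at most $C/\tau^2$ coordinates. After $\lceil\Lambda^2\log t\rceil=O(L)$ iterations, we obtain $x$ with $O(st^2L)$ nonzero components and $\|x-x^*\|\le C/t$. The cost is $O(st^2L^2p+s^2t^6L^4)=O(rp)$.

*Part 3: Estimation.* Let $\hat Q$ be $\|v\|$ times the average of $(Xx)^{\rm T}e$ over $\lceil t^2/\delta^2\rceil$ new clusters. This costs $O(rt^4)=O(rp)$ entries. The average has standard deviation $O(\delta/t)$. Because $\delta\le1/t$, its mean is

$$x^{\rm T}d=\bar v^{\rm T}\Delta+O(\tau\|\Delta\|_1+\delta/t+\delta^2)=\bar v^{\rm T}\Delta+O(\delta/t).$$

Thus $\hat Q-v^{\rm T}\Delta=O_P(\delta^2/\sqrt t)=O_P(\varepsilon)$, and (14) completes the proof. ∎

### S.5. Proofs of Theorems 3.1 and 3.2.

*Theorem 3.1.* In case (i), $|Q|\le C\delta^2$ by (3). Together with Lemmas S.1 and S.2, this gives $\hat Q-Q=O_P(\varepsilon)$ in every case. The stated conditions also give $\delta^3=O(\varepsilon)$. By (4) and (5),

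$$\hat J(\hat\theta-\theta)=\{\bar g-Eg(b,w)\}+(J_*-\hat J)\Delta_1+O_P(\varepsilon).$$

Here $\hat J-J_*=O_P(N^{-1/2})$ and $\hat J=J_W+o_P(1)$. Since $Eg(\beta,W)=0$, inequality (9) shows that the term in braces equals $N^{-1}\sum_kg_k(\beta,W)+O_P(\delta N^{-1/2})$. This proves (7). The pilot costs $O(rp)$ entries, and the final sample costs $O(Ns)=O(rp)$. ∎

*Theorem 3.2(i).* Choose a constant $K\ge1$ so that each procedure of Theorem 3.1, run with parameter $r'$, exceeds budget $Kr'$ with probability at most $\alpha/2$ for large $r'$. Run it with $r'=\lfloor r/K\rfloor$ and $N=\lfloor r'p/s\rfloor$. Return zero if budget $r$ would be exceeded.

When $s^8L^6\le\min(r,p)$, use case (ii). When $spL^2\le r$, use case (i), noting that $sL/r\le\{s/(rp)\}^{1/2}$. When $s^4L^2\le\min(r,p)$, use case (iii) with $t=s/(2K)$ if $s\ge2K$, and case (i) otherwise. Each claimed bound follows from (7). ∎

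*Theorem 3.2(ii).* The variables $g_k(\beta,W)$ have bounded fourth moments, so Lyapunov's theorem applies to (7). The moment bounds and (9) give $\hat V-Eg^2(\beta,W)\to0$ in probability. Slutsky's theorem completes the proof. ∎

## REFERENCES

ANDONI, A., KRAUTHGAMER, R. and ONAK, K. (2011). Streaming algorithms via precision sampling. In *52nd IEEE Symposium on Foundations of Computer Science* 363–372.

CAI, T. T. and GUO, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics* **45** 615–646.

CASTRO, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* **20** 2217–2246.

CESA-BIANCHI, N., SHALEV-SHWARTZ, S. and SHAMIR, O. (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research* **12** 2857–2878.

FANG, E. X., NING, Y. and LI, R. (2020). Test of significance for high-dimensional longitudinal data. *The Annals of Statistics* **48** 2622–2645.

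GAO, J., WANG, L. and LIAN, H. (2024). Optimal decorrelated score subsampling for generalized linear models with massive data. *Science China Mathematics* **67** 405–430.

GAO, J., WANG, L. and SHAO, J. Distributed subsampling and quasi decorrelated score for cluster data: an application to Beijing multi-site air quality. Manuscript submitted to *The Annals of Applied Statistics*.

GUPTA, S., LIPTON, Z. C. and CHILDERS, D. (2021). Efficient online estimation of causal effects by deciding what to observe. arXiv:2108.09265.

HAUPT, J., CASTRO, R. M. and NOWAK, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* **57** 6222–6235.

JAVANMARD, A. and MONTANARI, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15** 2869–2909.

LUGOSI, G. and MENDELSON, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* **19** 1145–1190.

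MURATA, T. and SUZUKI, T. (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765.

NING, Y. and LIU, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics* **45** 158–195.

SAAD, E. M., BLANCHARD, G. and ARLOT, S. (2020). Online orthogonal matching pursuit. arXiv:2011.11117.

SHAN, J., WANG, L. and WANG, H. (2026). Optimal response-free cluster subsampling for longitudinal data under measurement constraints. *Statistica Sinica*, doi:10.5705/ss.202026.0022.

SHAO, Y., WANG, L., LIAN, H. and WANG, H. (2025). Optimal subsampling for high-dimensional partially linear models via machine learning methods. *Journal of Machine Learning Research* **26**(198) 1–70.

SU, M. and WANG, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

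THOMPSON, S. K. (1990). Adaptive cluster sampling. *Journal of the American Statistical Association* **85** 1050–1059.

WANG, H., ZHU, R. and MA, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* **113** 829–844.

XIAO, L. and ZHANG, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization* **23** 1062–1091.

ZHANG, C.-H. and ZHANG, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B* **76** 217–242.
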